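# A Short Proof of the Guarantees for the Fast Random Walk Graph Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ARK algorithms of Kang, Tong and Sun approximate the random walk graph kernel from low-rank factors of the two graphs. Their analysis applies the Sherman–Morrison–Woodbury formula once per algorithm, and then bounds the error by expanding two inverses and estimating a Frobenius norm.

We derive all three correctness theorems and the error bound from one identity, whose proof multiplies a linear equation on the left twice. No inversion formula, series or matrix norm is used. The argument adds no hypothesis, and it improves the sum in the error bound to a maximum.

## 1 Introduction

Molecules, web sites and citation networks are often compared by counting the walks they have in common. The resulting kernel is defined by a linear system with $n^2$ unknowns for two graphs on $n$ nodes. Kang, Tong and Sun [6] reduce this to $r^2$ unknowns by keeping $r$ singular values of each graph. Why does the small computation give the intended value? How far is that value from the exact kernel?

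The main result of [6] answers these questions in several statements: the correctness of ARK-U, ARK-U+ and ARK-L (Theorems 3.1, 3.4 and 4.1 there), and the error bound for ARK-U+ (Theorem 3.7). Since [6] does not single out one of them, we prove them all.

Our observation is that both questions have the same answer. ARK solves the small system obtained by multiplying the walk equation by the retained right singular vectors. Any part of the weight matrix that these vectors annihilate can be left in the equation, and it comes out as the error term. This gives three things.

1. **One identity.** Lemma 1 yields correctness when the leftover part is zero, and the error bound when it is the discarded spectrum.
2. **Self-contained proofs.** We use only the decompositions that define the algorithms, the multiplication rule for Kronecker products, and Cauchy–Schwarz.
3. **Full strength.** We recover every bound of [6], including time and space, and several in sharper form.

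Section 2 fixes notation. Sections 3 and 4 treat unlabeled and labeled graphs. Section 5 compares the proofs, Section 6 credits earlier work, and Section 7 concludes.

## 2 Preliminaries

| Symbol | Meaning ($t=1,2$) |
|---|---|
| $n,\ m$ | bounds on the numbers of nodes and edges of each graph |
| $W_t$ | adjacency matrix of $G_t$, normalized or not |
| $p_t,\ q_t$ | starting and stopping probability vectors of $G_t$ |
| $c$ | decay factor |
| $r$ | number of singular values kept per graph |
| $H$ | the set of retained pairs, $\{1,\dots,r\}^2$ |
| $d_n$ | number of node labels |

Table 1: Notation.

### 2.1 Definition

Put $W=W_1^T\otimes W_2^T$, $p=p_1\otimes p_2$ and $q=q_1\otimes q_2$. Being probability vectors, $p$ and $q$ have Euclidean length at most 1.

DEFINITION 1. (KERNELS) *Given an approximation $\hat W$ of $W$, the exact and approximate kernels are*

$$k=q^T(I-cW)^{-1}p,\qquad \hat k=q^T(I-c\hat W)^{-1}p,$$

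*whenever the respective inverse exists.*

Thus $k=q^Tx$, where $x$ solves the *walk equation* $x=p+cWx$.

DEFINITION 2. ($r$-APPROXIMATION) *An $r$-approximation of a matrix is a partial sum of a singular value decomposition $\sum_i\sigma_iu_iv_i^T$ that includes the $r$ largest singular values.*

The definition in [6] prints $u_iu_i^T$. Its algorithms and proofs use $u_iv_i^T$, as we do.

### 2.2 The Truncated Weight Matrix

ARK starts from decompositions

$$W_t^T=\sum_i\lambda_t^{(i)}u_t^{(i)}(v_t^{(i)})^T,\qquad |\lambda_t^{(1)}|\ge|\lambda_t^{(2)}|\ge\cdots.$$

These are singular value decompositions for ARK-U and ARK-L. For ARK-U+ they are orthonormal eigendecompositions, with $v_t^{(i)}=u_t^{(i)}$. Write the first $r$ terms as $U_t\Lambda_tV_t^T$, and put

$$U=U_1\otimes U_2,\qquad \Lambda=\Lambda_1\otimes\Lambda_2,\qquad V=V_1\otimes V_2.$$

By the product rule $(A\otimes B)(C\otimes D)=AC\otimes BD$, the vectors $u_{ij}=u_1^{(i)}\otimes u_2^{(j)}$ form an orthonormal basis, and so do the $v_{ij}=v_1^{(i)}\otimes v_2^{(j)}$. With $\theta_{ij}=\lambda_1^{(i)}\lambda_2^{(j)}$,

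$$W=\sum_{i,j}\theta_{ij}u_{ij}v_{ij}^T,\qquad \hat W:=U\Lambda V^T=\sum_{(i,j)\in H}\theta_{ij}u_{ij}v_{ij}^T. \tag{2.1}$$

This $\hat W$ is an $r$-approximation of $W$. Indeed, the first sum is a singular value decomposition once signs are moved into the $v_{ij}$. In absolute value, a discarded $\theta_{ij}$ is at most each of $\theta_{11},\dots,\theta_{r1}$ if $i>r$, and at most each of $\theta_{11},\dots,\theta_{1r}$ if $j>r$. So the $r$ largest can be chosen in $H$.

As in [6], a statement about an algorithm's output presupposes that the inverses it takes exist. A retained $\lambda_t^{(i)}$ that is zero can be deleted with its columns, which changes neither $\hat W$ nor any proof below.

## 3 Proposed Proof: Unlabeled Graphs

### 3.1 Correctness (ARK-U and ARK-U+)

ARK-U [6, Algorithm 1] returns

$$\kappa=q^Tp+c\,(q^TU)\,\tilde\Lambda\,(V^Tp),\qquad \tilde\Lambda=(\Lambda^{-1}-cV^TU)^{-1}. \tag{3.1}$$

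It evaluates $q^Tp$, $q^TU$ and $V^Tp$ by the product rule, as in $q^TU=q_1^TU_1\otimes q_2^TU_2$. ARK-U+ [6, Algorithm 2] is the same formula for symmetric $W_1,W_2$, where $V=U$ and $V^TU=I$.

LEMMA 1. (ARK IDENTITY) *Let $U,\Lambda,V,p,q$ be any matrices and vectors for which (3.1) is defined. If $V^TE=0$ and $x=p+c(U\Lambda V^T+E)x$, then*

$$q^Tx=\kappa+c\,q^TEx.$$

*Proof.* Put $y=\Lambda V^Tx$, so that

$$x=p+cUy+cEx.$$

Multiplying by $V^T$ gives $\Lambda^{-1}y=V^Tp+cV^TUy$, that is, $y=\tilde\Lambda V^Tp$. Multiplying the same equation by $q^T$ gives the claim. □

THEOREM 1. (CORRECTNESS; [6, Theorems 3.1 and 3.4]) *Whenever (3.1) is defined,*

$$\kappa=q^T(I-cU\Lambda V^T)^{-1}p.$$

*In particular, ARK-U and ARK-U+ return $\hat k$ for the $r$-approximation $\hat W$ in (2.1).*

*Proof.* Take $E=0$ and $x=(I-cU\Lambda V^T)^{-1}p$ in Lemma 1. The inverse exists: for a null vector $x$ of $I-cU\Lambda V^T$, the lemma with $E=0$, $p=0$ and $q=x$ gives $x^Tx=0$. □

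### 3.2 Error Bound

We now apply the lemma to the solution of the *exact* walk equation.

THEOREM 2. (ERROR OF ARK-U+; [6, Theorem 3.7]) *Let $W_1,W_2$ be symmetric and let $k$ be defined. Then*

$$|k-\hat k|\le\sum_{(i,j)\notin H}\left|\frac{c\lambda_1^{(i)}\lambda_2^{(j)}}{1-c\lambda_1^{(i)}\lambda_2^{(j)}}\right|.$$

*Proof.* The eigenvalues $1-c\theta_{ij}$ of $I-cW$ are nonzero, so $\tilde\Lambda=(\Lambda^{-1}-cI)^{-1}$ exists and $\kappa=\hat k$. Let $x=p+cWx$. Multiplying by the eigenvector $u_{ij}^T$ gives $u_{ij}^Tx=u_{ij}^Tp/(1-c\theta_{ij})$.

The matrix $E=W-\hat W=\sum_{(i,j)\notin H}\theta_{ij}u_{ij}u_{ij}^T$ satisfies $V^TE=U^TE=0$ by orthogonality. Lemma 1 therefore gives

$$k-\hat k=c\,q^TEx=\sum_{(i,j)\notin H}\frac{c\theta_{ij}}{1-c\theta_{ij}}\,(q^Tu_{ij})(u_{ij}^Tp). \tag{3.2}$$

Both inner products have absolute value at most 1. □

The proof does not use the order of the eigenvalues, so the bound holds whether they are ranked by value or by magnitude.

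**A sharper bound.** Since the $u_{ij}$ form an orthonormal basis, Cauchy–Schwarz gives $\sum_{i,j}|q^Tu_{ij}|\,|u_{ij}^Tp|\le\|q\|_2\|p\|_2$. Hence (3.2) also yields

$$|k-\hat k|\le\|p\|_2\,\|q\|_2\max_{(i,j)\notin H}\left|\frac{c\theta_{ij}}{1-c\theta_{ij}}\right|,$$

where an empty maximum is 0. For uniform probabilities on two $n$-node graphs, $\|p\|_2\|q\|_2=1/n^2$.

## 4 Proposed Proof: Labeled Graphs

### 4.1 Weight Matrix

Let $L_t^{(j)}$ be the diagonal 0–1 matrix marking the nodes of $G_t$ with label $j$, and let $\tilde L=\sum_{j=1}^{d_n}L_1^{(j)}\otimes L_2^{(j)}$. The labeled kernel uses the weight matrix $\tilde LW$ and the starting vector $\tilde Lp$. For $X=X_1\otimes X_2$ and $Y=Y_1\otimes Y_2$, the product rule gives

$$[X,Y]:=\sum_{j=1}^{d_n}X_1^TL_1^{(j)}Y_1\otimes X_2^TL_2^{(j)}Y_2=X^T\tilde LY. \tag{4.1}$$

### 4.2 Correctness (ARK-L)

In this notation, ARK-L [6, Algorithm 3] returns

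$$[q,p]+c\,[q,U]\,\bigl(\Lambda^{-1}-c[V,U]\bigr)^{-1}[V,p].$$

THEOREM 3. (CORRECTNESS OF ARK-L; [6, Theorem 4.1]) *ARK-L returns $q^T(I-c\tilde L\hat W)^{-1}\tilde Lp$, where $\hat W$ is the $r$-approximation in (2.1).*

*Proof.* By (4.1), the output is (3.1) with $\tilde LU$ in place of $U$ and $\tilde Lp$ in place of $p$. Apply Theorem 1. □

### 4.3 Time and Space

For completeness we count operations. We keep the cost convention of [6], which charges $O(mr)$ time and $O(m+nr)$ space for a top-$r$ decomposition.

THEOREM 4. (COMPLEXITY) *ARK-L can be evaluated in $O(mr+nr^2+d_nr^4+r^6)$ time and $O(m+nr+r^4)$ space. The same holds for ARK-U with $d_n=1$. ARK-U+ needs $O((m+n)r+r^2)$ time and $O(m+nr+r^2)$ space.*

*Proof.* In (4.1), each node contributes one outer product of size at most $r\times r$, and each label contributes one Kronecker product of size at most $r^2\times r^2$. Accumulated label by label, the four brackets take $O(nr^2+d_nr^4)$ time and $O(nr+r^4)$ space. The inverse and the final product take $O(r^6)$ time and $O(r^4)$ space. ARK-U is the case of one label.

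In ARK-U+, $\tilde\Lambda$ is diagonal with $r^2$ entries, and $q^Tp$, $q^TU$ and $U^Tp$ take $O(nr+r^2)$ time and space. □

For ARK-U+ these are Theorems 3.5 and 3.6 of [6]. Since $r\le n$, the other bounds imply the $O(d_nn^2r^4+mr+r^6)$ time and $O(m+n^2r^2)$ space of its Theorems 3.2, 3.3, 4.2 and 4.3.

## 5 Comparison of the Proofs

| Claim | Proof in [6] | Proof here |
|---|---|---|
| Underlying tool | Woodbury formula, cited | Lemma 1, proved by two multiplications |
| ARK-U, ARK-U+ | two calculations with that formula | $E=0$ |
| ARK-L | a third calculation, carrying the label sums | substitute $\tilde LU$ and $\tilde Lp$ |
| Error term | expand $(I-cW)^{-1}$, expand $(I-c\hat W)^{-1}$, subtract | $E=W-\hat W$ |
| Error estimate | pass to the Frobenius norm, evaluate it by a trace, compare $\ell_2$ with $\ell_1$ | two inner products are at most 1 |

Table 2: The steps of the two analyses.

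The main saving is that the error no longer needs a separate analysis. The retained terms are never expanded and then cancelled, because Lemma 1 already collects them into the algorithm's output. We also never divide by a discarded eigenvalue. The expansion of the exact inverse in [6] passes through $(\Lambda_1\otimes\Lambda_2)^{-1}$ for the full spectrum, a step that needs a small repair when an adjacency matrix is singular.

For correctness alone the saving is more modest: one self-contained argument replaces a citation and three calculations. With coordinate vectors for $p$ and $q$, the correctness statement is itself an instance of the Woodbury formula, so every proof must establish that instance.

## 6 Related Work

Three lines of work are relevant.

**Random Walk Kernels.** These kernels go back to Gärtner et al. [2] and Kashima et al. [7]. Vishwanathan et al. [10] compute them through the walk equation and through spectral decompositions. Equation (3.2) can also be obtained by applying their spectral formula to $W$ and to $\hat W$ and subtracting, but that route does not cover ARK-U or ARK-L. Recent fast methods [1, 5] sample walks and analyze different estimators.

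**Low-Rank Approximation.** The algorithms and the theorems reproved here are due to Kang, Tong and Sun [6]. Tong, Faloutsos and Pan [9] had earlier combined low rank with the inversion formula for random walk with restart. The closest later derivation is that of Li et al. [8]. They obtain a variant of the ARK-L formula, again from the inversion lemma, with a smaller operation count than [6] in their setting.

**Inversion Formulas.** Naming $V^Tx$ as an unknown and solving for it is a classical way to derive the Sherman–Morrison–Woodbury formula. See [11] for the rank-one case, and [3, 4] for history and other derivations. Lemma 1 with $E=0$ is that argument, and we claim no credit for it. Our addition is to carry $E$ through the elimination, so that the same step gives the error bound. We know of no earlier analysis of ARK that does this.

## 7 Conclusions

The guarantees of ARK follow from the identity $q^Tx=\kappa+c\,q^TEx$.

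1. **Correctness.** The case $E=0$ covers all three algorithms.
2. **Error.** The case $E=W-\hat W$ gives the exact error of ARK-U+, and with it the bound of [6] and a sharper one.

As in [6], the error bound concerns symmetric unlabeled graphs. In the other cases $V^T$ need not annihilate the discarded part, and the identity would acquire a second error term.
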